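\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}

\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\bH}{\mathbb H}
\newcommand{\tH}{\mathbf H}
\newcommand{\tM}{\mathbf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\sub}[1]{\par\medskip\noindent{\bf #1}\ }

\title{A short proof of the Roux--Vall\'ee\\ tameness theorem for dynamical sources.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean cost of a trie or a search tree built on random words is governed by the poles of the Dirichlet series of the source. Roux and Vall\'ee considered the sources generated by an expanding interval map of the Good Class, on a finite or countable alphabet. By their theorem, if two or three periodic orbits satisfy a diophantine condition, and the initial density is positive and $\cC^1$, then the source is tame in a region of hyperbolic shape. The heart of the theorem is a polynomial bound for the quasi-inverse of the secant transfer operator.

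We prove this bound in a page, from one $L^2$ identity and the study of a single inverse branch. The same argument serves for both diophantine conditions. It gives every exponent above $3\mu+4$, where $\mu$ is the irrationality exponent in the hypothesis; the original threshold is at least $6\mu+7$. A separate complement lowers the threshold to $2\mu+2$, which is best possible under the two-orbit condition.
\end{abstract}

\paragraph{Plan of the paper.}
Section 1 defines tameness and recalls the memoryless case. Section 2 introduces dynamical sources, states the theorem (Theorem 1) and its refinement (Theorem 2), and compares our argument with earlier ones. Section 3 is the complete proof of Theorem 1; the new step is Proposition 1. Section 4, on which nothing else depends, proves Theorem 2.

\section{Sources and their Dirichlet series.}

\sub{1.1. Dirichlet series and entropy.}
A source emits a random infinite word over a finite or countable alphabet $\Sigma$. Write $p_w$ for the probability of the prefix $w$. The Dirichlet series and the entropy of the source are
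\[
\Lambda(s):=\sum_{w\in\Sigma^\star}p_w^s,\qquad
\chi:=\lim_{n\to\infty}\frac{-1}{n}\sum_{w\in\Sigma^n}p_w\log p_w .
\]
Throughout, $s=\sigma+it$ and $\tau:=\max(1,|t|)$.

\sub{1.2. Hyperbolic tameness.}
The mean size and path length of a trie, and the mean number of symbol comparisons of {\tt QuickSort}, are contour integrals involving $\Lambda$ \cite{CFV,VCFF}. The following property allows the contour to cross the line $\sigma=1$.

\begin{Def}
A source is H--tame of exponent $\alpha$ if, for some $a,B>0$, the series $\Lambda$ extends meromorphically to the region $\sigma>1-a\max(B,|t|)^{-\alpha}$, its only pole there is a simple pole at $s=1$ with residue $1/\chi$, and it grows at most polynomially there as $|s|\to\infty$.
\end{Def}

\sub{1.3. The memoryless case.}
As in \cite{RV}, the irrationality exponent $\mu\ge0$ of a real $\xi$ is the supremum of the reals $\mu'$ for which $|\xi-m/q|\le q^{-2-\mu'}$ holds for infinitely many pairs of integers $(m,q)$ with $q\ge1$. When $\mu$ is finite, $\xi$ is called diophantine. It is then irrational, and for each $\mu'>\mu$ there is $c>0$ such that
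\begin{equation}\label{dio}
|q\xi-m|\ge c\,|q|^{-1-\mu'}\qquad(m,q\in\mathbb Z,\ q\ne0).
\end{equation}
For independent symbols with probabilities $p_1,p_2$, one has $\Lambda(s)=1/(1-p_1^s-p_2^s)$. If $\log p_1/\log p_2$ is diophantine with exponent $\mu$, this source is H--tame of every exponent above $2\mu+2$, and the threshold is sharp \cite{FRV}.

\section{Tameness of diophantine dynamical sources.}

\sub{2.1. Sources of the {\tt Good} Class.}
Let $\cI=[0,1]$ be divided, up to a null set, into disjoint open intervals indexed by $\Sigma$. A complete dynamical system is a map $T$ that sends each of them bijectively onto $]0,1[$, with inverse of class $\cC^2$ on $\cI$. These inverses form the set $\cH$. The compositions of $n$ of them form the set $\cH^n$ of branches $g$ of depth $p(g)=n$, and $\cH^\star:=\bigcup_{n\ge0}\cH^n$. Put $\beta_g:=\sup|g'|$.

\begin{Def}
A complete system is in the {\tt Good} Class if there are $\rho,\sigma_0\in\,]0,1[$ and $A>0$ such that

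$(G1)$ $\beta_h\le\rho$ for all $h\in\cH$;

$(G2)$ $|h''|\le A|h'|$ for all $h\in\cH$;

$(G3)$ $\sum_{h\in\cH}\beta_h^\sigma<\infty$ for all $\sigma>\sigma_0$.
\end{Def}

The associated source draws $x$ with distribution function $G$ and emits the labels of the intervals visited by $x,Tx,T^2x,\dots$ A prefix $w$ of length $n$ corresponds to a branch $g\in\cH^n$, and $p_w=|G(g(1))-G(g(0))|$. We always take the density $G'$ positive and of class $\cC^1$. This assumption is implicit in \cite{RV}, where the function $L^s$ below is treated as an element of $\cC^1(\cI^2)$. The bounds on operators do not involve $G$.

\sub{2.2. The secant operator.}
The secants of a branch $g$ and of $G$ are
\[
S_g(x,y):=\left|\frac{g(x)-g(y)}{x-y}\right|=\int_0^1|g'(\theta x+(1-\theta)y)|\,d\theta,
\qquad L(x,y):=\frac{G(x)-G(y)}{x-y}.
\]
The transfer operator and Vall\'ee's secant operator \cite{Va} are
\[
\tH_s u:=\sum_{h\in\cH}|h'|^s\,u\circ h,\qquad
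\bH_sU(x,y):=\sum_{h\in\cH}S_h(x,y)^s\,U(h(x),h(y)).
\]
Their $n$-th powers are the same sums taken over $\cH^n$, and $\bH_s$ reduces to $\tH_s$ on the diagonal $x=y$. We let $\bH_s$ act on $\cC^1(\cI^2)$, with the equivalent norms
\[
\|U\|_{(t)}:=\sup|U|+\frac1\tau\sup|DU|,\qquad |DU|:=|\partial_xU|+|\partial_yU| .
\]
The quantity to be bounded is
\[
\cR(t):=\big\|(I-\bH_{1+it})^{-1}\big\|_{(t)} .
\]

\sub{2.3. The diophantine conditions and the theorems.}
A branch $h$ of positive depth has a unique fixed point $h^\star$. Put $c(h):=\log|h'(h^\star)|/p(h)$.

\begin{Def}
A system is {\tt DIOP2}, respectively {\tt DIOP3}, with exponent $\mu$, if it has branches $h,k$, respectively $h,k,\ell$, of positive depths such that
\[
\xi=\frac{c(h)}{c(k)},\qquad\text{respectively}\qquad \xi=\frac{c(h)-c(k)}{c(h)-c(\ell)},
\]
is diophantine with exponent $\mu$.
\end{Def}

The next statement is Theorem 5 of \cite{RV}, in both its qualitative and its precise form, with a smaller exponent.

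\begin{Thm}{\rm [Dolgopyat, Naud, Melbourne, Roux--Vall\'ee, for larger $\alpha$].}
Let a system of the {\tt Good} Class, on a finite or countable alphabet, be {\tt DIOP2} or {\tt DIOP3} with exponent $\mu$. Let $\alpha>3\mu+4$.

$(i)$ The operator $I-\bH_{1+it}$ is invertible for all $t\ne0$, and $\cR(t)=O(|t|^\alpha)$ for $|t|\ge1$.

$(ii)$ For every positive $\cC^1$ initial density, the source is H--tame of exponent $\alpha$.
\end{Thm}

The threshold in \cite[\S3.3]{RV} is $4\mu+3+\nu(2\mu+4)/|\log\rho|$, for a constant $\nu\ge|\log\rho|$ that depends on the system.\footnote{There $\nu$ is a maximum involving the numbers $c(h),c(k),c(\ell)$, which have to be read in absolute value. With their negative sign, the threshold for {\tt DIOP3} would be negative when $\mu=0$. This is impossible, since $\|I-\bH_{1+it}\|_{(t)}$ is bounded.} It is therefore at least $6\mu+7$. With a little more work one reaches the threshold of memoryless sources.

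\begin{Thm}
Under the hypotheses of Theorem 1, both conclusions hold for every $\alpha>2\mu+2$. If $\cH$ consists of two affine branches $h,k$, and $c(h)/c(k)$ is diophantine with exponent $\mu$, then the bound in $(i)$ fails for every $\alpha<2\mu+2$.
\end{Thm}

\sub{2.4. Some history, and what is new.}
Polynomial bounds under a two-orbit condition are due to Dolgopyat \cite{D2}; see also Naud \cite{Na}. Melbourne \cite{M1} treated infinitely many branches, using more orbits. Roux and Vall\'ee extended both methods to the secant operator. Their paper \cite{RV} outlines the proof and refers to Roux's thesis \cite{Ro}; our comparison is with that outline. The most compact proof known to us for the plain operator is Melbourne's \cite[\S5.1, \S7.4]{M2}, with three orbits, in the wider setting of Gibbs--Markov maps. A recent proof based on a cancellation estimate, under a different diophantine hypothesis, is in \cite{Zh}.

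The scheme inherited from Dolgopyat aims to contract an iterate of the operator, of order $\log|t|$. A cancellation at one point is spread to the whole space by the spectral gap. If there is no cancellation, one builds an approximate eigenfunction of modulus one, with an unknown eigenvalue. Three orbits suffice to eliminate this eigenvalue. With two orbits, \cite{RV} needs a further argument, which involves the pressure function. The outline there comprises seven lemmas on five families of sets of frequencies, with up to six parameters.

We bound $I-\bH_{1+it}$ from below directly. An identity shows that an almost fixed function satisfies, in $L^2$, an approximate equation for each branch separately. The error is Lipschitz, so it is small at every point, in particular at the fixed point of the branch. No cancellation estimate or spectral gap is needed. No unknown eigenvalue appears, so the two conditions are treated together. The second variable and the infinite alphabet enter only through routine distortion bounds.

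Several ingredients are borrowed. For exactly fixed functions, the passage to an equation on each branch is classical; see \cite[Ch.~4]{PP} and \cite[Prop.~3]{RV}. Proposition 1 is a quantitative form of it. The norms $\|\cdot\|_{(t)}$ and the test on periodic orbits come from Dolgopyat \cite{D1,D2}, and Lemmas 1 and 2 are standard; for the secant operator see \cite{Va,CV}. Resolvent bounds are also derived from approximate solutions, in other settings, in \cite{CL,DQ}. Lemma 3, used only for Theorem 2, is a form of the known alternative between linearity and uniform non-integrability \cite{D1,BV,AGY}.

\section{Proof of Theorem 1.}

The constants in $\ll$, $\asymp$ and $O$ may depend on the system, on $G$, on the exponents, and on the fixed branches $h,k,\ell$. They never depend on $t$, $n$, $U$ or the variable branch $g$. Besides Birkhoff's ergodic theorem, we quote two general facts.

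\smallskip
(H) \emph{Hennion's theorem} \cite{He}. Suppose that the unit ball of a Banach space is totally bounded for a weaker norm $|\cdot|$. Let $Q$ be bounded for both norms, with $\|Q^nU\|\le C(|U|+\rho^n\|U\|)$ for all $n$ and $U$, where $\rho<1$. Then the essential spectral radius of $Q$ is at most $\rho$. In particular, $I-Q$ is Fredholm of index zero.

\smallskip
(F) \emph{The analytic Fredholm theorem} \cite[App.~C]{DZ}. A holomorphic family of Fredholm operators on a disc, invertible at one point, has a meromorphic inverse.

\sub{3.1. Consequences of bounded distortion.}
Put $K:=A/(1-\rho)$. By $(G1)$, $(G2)$ and the chain rule, for $g\in\cH^n$,
\begin{equation}\label{dist}
\beta_g\le\rho^n,\qquad |g''|\le K|g'|,\qquad e^{-K}|g(\cI)|\le|g'|\le e^K|g(\cI)|,\qquad |DS_g|\le KS_g .
\end{equation}
The lengths $|g(\cI)|$, for $g\in\cH^n$, add up to $1$.

\begin{Lem}
For a system of the {\tt Good} Class, the following hold.

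$(a)$ The operator $\bH_s$ is holomorphic on $\sigma>\sigma_0$, and $\|\bH_{\sigma+it}-\bH_{1+it}\|_{(t)}\ll|\sigma-1|$ for $|\sigma-1|\le r:=(1-\sigma_0)/2$. For $\sigma>1$, the operator $I-\bH_s$ is invertible and
\begin{equation}\label{Lam}
\Lambda(s)=(I-\bH_s)^{-1}[L^s](0,1).
\end{equation}

$(b)$ For $s=1+it$ and $n\ge0$,
\begin{align}
\|\bH_s^nU\|_{(t)}&\ll\sup|U|+\rho^n\|U\|_{(t)},\label{LY1}\\
\|\bH_s^nU\|_{(t)}&\ll\int_0^1|U(x,x)|\,dx+\tau\rho^n\|U\|_{(t)}.\label{LY2}
\end{align}

$(c)$ {\rm [R\'enyi \cite{Re}]} The map $T$ has an ergodic invariant probability $\psi\,dx$, with $\psi$ Lipschitz and $e^{-K}\le\psi\le e^K$.
\end{Lem}

\begin{proof}
For $g\in\cH^n$ and $\Re z\ge0$, the product rule and \eqref{dist} give
\begin{equation}\label{term}
\|S_g^z\cdot U\circ(g,g)\|_{(t)}\le\beta_g^{\Re z}\Big[\Big(1+\frac{K|z|}{\tau}\Big)\sup_{g(\cI)^2}|U|+\rho^n\|U\|_{(t)}\Big].
\end{equation}

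$(a)$ By \eqref{term} and $(G3)$, the series of entire operator functions defining $\bH_z$ converges locally uniformly on $\Re z>\sigma_0$, and $\|\bH_z\|_{(t)}\ll1$ on the disc $|z-1-it|\le r$. Schwarz's lemma gives the stated bound. For $\sigma>1$ we have $\sum_{g\in\cH^n}\beta_g^\sigma\ll\rho^{n(\sigma-1)}$, so $\sum_n\bH_s^n$ converges. Finally, $\bH_s^n[L^s](0,1)=\sum_{w\in\Sigma^n}p_w^s$.

$(b)$ Sum \eqref{term} over $\cH^n$, with $\beta_g\ll|g(\cI)|$. For \eqref{LY2}, note that the supremum of $|U|$ on $g(\cI)^2$ exceeds the mean of $|U(x,x)|$ on $g(\cI)$ by at most $\rho^n\sup|DU|$.

$(c)$ By \eqref{dist}, the densities $\tH_1^n1=\sum_{g\in\cH^n}|g'|$ lie between $e^{-K}$ and $e^K$ and are uniformly Lipschitz. A subsequence of their Ces\`aro means converges uniformly, and its limit $\psi$ is invariant. If $E=T^{-1}E$, then $|E\cap g(\cI)|=|g(E)|\ge e^{-K}|E|\,|g(\cI)|$ for all $g$. By Lebesgue's density theorem, $|E|$ is $0$ or $1$.
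\end{proof}

\sub{3.2. The main estimate.}
For a branch $h$ of positive depth, put
\[
\delta_h(t):=\big|\,|h'(h^\star)|^{it}-1\,\big|\in[0,2].
\]

\begin{Pro}
Fix a system of the {\tt Good} Class and a branch $h$ of positive depth. Whenever $\delta:=\delta_h(t)$ is nonzero, $I-\bH_{1+it}$ is invertible and
\[
\cR(t)\ll\tau\,(\delta^{-1}+\log\tau)^3 .
\]
\end{Pro}

\begin{proof}
Let $s=1+it$, let $\|U\|_{(t)}=1$, and put $\eps:=\|U-\bH_sU\|_{(t)}$. By \eqref{LY1} and (H), the operator $I-\bH_s$ is Fredholm of index zero. So it suffices to prove
\begin{equation}\label{goal}
1\ll(\tau\eps)^{1/3}(\delta^{-1}+\log\tau),
\end{equation}
and we may assume $\eps\le1$. Define
\[
u(x):=U(x,x),\qquad f:=u/\psi,\qquad v_g:=f-|g'|^{it}f\circ g\quad(g\in\cH^\star).
\]
The functions $f$ and $v_g$ are $O(1)$ and have Lipschitz constants $O(\tau)$. The powers of $\bH_s$ are uniformly bounded by \eqref{LY1}, so $\|U-\bH_s^nU\|_{(t)}\ll n\eps$. Hence \eqref{LY2} gives
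\begin{equation}\label{large}
1\ll\int_0^1|f|\,dx+\tau\rho^n+n\eps\qquad(n\ge1).
\end{equation}
We now show that $f$ is small when $\eps$ is small.

\smallskip
\emph{Step 1: $v_h$ is small in $L^2$.}
The operator $\tM f:=|T'|^{it}f\circ T$ is an isometry of $L^2(\psi\,dx)$. A change of variable on each branch gives $\langle f,\tM f\rangle=\int(\tH_su)\,\bar f\,dx$. Therefore, in this space,
\begin{equation}\label{id}
\|f-\tM f\|^2=2\|f\|^2-2\Re\langle f,\tM f\rangle=2\Re\int_0^1(u-\tH_su)\,\bar f\,dx\ll\eps .
\end{equation}
By the triangle inequality, $\|f-\tM^nf\|^2\ll n^2\eps$. For $g\in\cH^n$, the modulus of $f-\tM^nf$ at $g(x)$ is $|v_g(x)|$. Changing variables again, we get
\begin{equation}\label{energy}
\sum_{g\in\cH^n}|g(\cI)|\int_0^1|v_g|^2\,dx\ll n^2\eps .
\end{equation}
Taking $n=p(h)$ and keeping one term gives $\int|v_h|^2\,dx\ll\eps$.

\smallskip
\emph{Step 2: $v_h$ is small everywhere.}
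Let $\eta:=\sup|v_h|\ll1$. By the Lipschitz bound, $|v_h|\ge\eta/2$ on a subinterval of $\cI$ of length $\gg\eta/\tau$. Thus $\eta^3/\tau\ll\eps$, that is, $\eta\ll(\tau\eps)^{1/3}$.

\smallskip
\emph{Step 3: $f$ is small everywhere.}
At the fixed point, $\delta\,|f(h^\star)|=|v_h(h^\star)|\le\eta$. At any point, $|f(x)|\le|f(h(x))|+\eta$. Iterate this $n$ times and use $|h^n(x)-h^\star|\le\rho^n$:
\[
|f(x)|\le|f(h^n(x))|+n\eta\le\eta/\delta+O(\tau\rho^n)+n\eta .
\]

Insert this in \eqref{large}. Since $\eps\le(\tau\eps)^{1/3}$, there is a constant $C$ such that
\[
1\le C(\tau\eps)^{1/3}(\delta^{-1}+n)+C\tau\rho^n\qquad(n\ge1).
\]
Choosing $n\ll1+\log\tau$ with $C\tau\rho^n\le1/2$ proves \eqref{goal}.
\end{proof}

\sub{3.3. The arithmetic step, and assertion $(i)$.}
Let $\Delta(t)$ be the largest of $\delta_h(t)$, $\delta_k(t)$ and, in the case of {\tt DIOP3}, $\delta_\ell(t)$.

\begin{Lem}
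Under {\tt DIOP2} or {\tt DIOP3} with exponent $\mu$, one has $\Delta(t)\gg\min(|t|,\tau^{-1-\mu'})$ for every $\mu'>\mu$.
\end{Lem}

\begin{proof}
Let $P$ be the product of the depths of the two or three branches. Then $|e^{itPc(h)}-1|\le P\delta_h(t)$, and likewise for the others. Multiply the numerator and the denominator of $\xi$ by $P$. In both cases we obtain $\xi=b/b'$, where $|e^{itb}-1|$ and $|e^{itb'}-1|$ are at most $2P\Delta(t)$. Hence
\[
tb=2\pi(m+\theta),\qquad tb'=2\pi(q+\theta'),\qquad m,q\in\mathbb Z,\quad|\theta|,|\theta'|\ll\Delta(t).
\]
If $q=0$, then $|t|\ll\Delta(t)$. Otherwise $1\le|q|\ll\tau$, and \eqref{dio} gives
$\tau^{-1-\mu'}\ll|q\xi-m|=|\theta-\xi\theta'|\ll\Delta(t)$.
\end{proof}

For each $t\ne0$, apply Proposition 1 to a branch that attains $\Delta(t)>0$. The operator $I-\bH_{1+it}$ is invertible, and $\cR(t)\ll|t|^{1+3(1+\mu')}$ for $|t|\ge1$. This proves $(i)$.

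\sub{3.4. Return to the Dirichlet series, and assertion $(ii)$.}
The remaining steps are standard. Since $L$ is positive and $\cC^1$, the map $s\mapsto L^s$ is entire with values in $\cC^1(\cI^2)$, and $\|L^s\|_{(t)}\ll1$ for $|\sigma-1|\le r$.

\smallskip
\emph{Near $s=1$.}
By (H), $I-\bH_s$ is Fredholm at $s=1$, hence on a disc around $1$. By (F) and \eqref{Lam}, $\Lambda$ is meromorphic on this disc. Let $P_n(x)$ be the probability of the prefix of length $n$ emitted from $x$. By \eqref{dist}, $P_n\asymp|(T^n)'|^{-1}\le\rho^n$. The function $\log|T'|$ is integrable by $(G3)$. Birkhoff's theorem gives
\[
-\frac1n\log P_n\longrightarrow\int_0^1\log|T'|\,\psi\,dx>0
\]
almost everywhere and in $L^1$. Integration against $dG$ shows that this limit is the entropy $\chi$. As $y\downarrow0$, comparison with geometric series shows that $y\sum_nP_n(x)^y$ is uniformly bounded and tends to $1/\chi$ almost everywhere. Thus
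\[
y\,\Lambda(1+y)=\int_0^1y\sum_{n\ge0}P_n^y\,dG\longrightarrow\frac1\chi ,
\]
so $s=1$ is a simple pole with residue $1/\chi$.

\smallskip
\emph{For $|t|\ge1$.}
Let $a>0$ be small. If $|\sigma-1|\le a|t|^{-\alpha}$, then $(i)$ and Lemma 1$(a)$ give $\cR(t)\,\|\bH_s-\bH_{1+it}\|_{(t)}\le1/2$. So $I-\bH_s$ has an inverse of norm at most $2\cR(t)$, and \eqref{Lam} continues $\Lambda$ holomorphically, with $|\Lambda(s)|\ll|t|^\alpha$. Further to the right, $|\Lambda(s)|\le\Lambda(1+a|t|^{-\alpha})\ll|t|^\alpha$.

\smallskip
\emph{For $|t|\le1$.}
By $(i)$, formula \eqref{Lam} continues $\Lambda$ holomorphically near each point $1+it\ne1$. By compactness, after decreasing $a$, the pole at $1$ is the only singularity in $\sigma>1-a$, $|t|\le1$. Also $|\Lambda(s)|\le\Lambda(2)$ for $\sigma\ge2$. Definition 1 holds with $B=1$, and Theorem 1 is proved. \qed

\section{The exponent $2\mu+2$: proof of Theorem 2.}

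The proof above kept one term of \eqref{energy}. Keeping them all avoids the loss in Step 2.

\sub{4.1. Averaging over branches.}
Fix a system of the {\tt Good} Class and a branch $h$ of positive depth. Put
\[
\Phi_g:=\log\left|\frac{(g\circ h)'}{g'}\right|,\qquad
E_n(t):=\Big(\sum_{g\in\cH^n}|g(\cI)|\int_0^1|e^{it\Phi_g}-1|^2\,dx\Big)^{1/2}.
\]
Then $\Phi_g(h^\star)=\log|h'(h^\star)|$ and $|\Phi_g'|\le2K$.

\begin{Lem}
There are $n_0,t_0$ such that $\delta_h(t)\ll E_n(t)+\tau\rho^n$ for $n\ge n_0$ and $|t|\ge t_0$.
\end{Lem}

\begin{proof}
If $\sup|\Phi_g'|\le2K\rho^{p(g)}$ for every $g$, then $\delta_h(t)\le|e^{it\Phi_g(x)}-1|+2K\tau\rho^n$ for all $x$ and all $g\in\cH^n$. The claim follows by averaging.

Otherwise there are a branch $g_0$, of some depth $n_0$, an interval $J$ and $\kappa>0$ with $|\Phi'_{g_0}|\ge2K\rho^{n_0}+\kappa$ on $J$. For $g=g_1\circ g_0$, the difference
\[
\Phi_g-\Phi_{g_0}=\log|g_1'|\circ g_0\circ h-\log|g_1'|\circ g_0
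\]
has derivative at most $2K\rho^{n_0}$ in modulus. So $\kappa\le|\Phi_g'|\le2K$ on $J$, and
\[
\int_J|e^{it\Phi_g}-1|^2\,dx\ge\frac1{2K}\int_{\Phi_g(J)}(2-2\cos ty)\,dy\ge\frac1K\Big(\kappa|J|-\frac2{|t|}\Big).
\]
For $n\ge n_0$, the weights $|g(\cI)|$ of these branches $g\in\cH^n$ add up to at least $e^{-K}|g_0(\cI)|$. Hence $E_n(t)\gg1$ for large $|t|$, while $\delta_h(t)\le2$.
\end{proof}

\sub{4.2. The upper bound.}
Use the notation of the proof of Proposition 1, with $\eps\le1$, and put $N:=\int|f|\,dx\ll1$. Let $g\in\cH^n$, with $n\ge1$. The oscillation of $f$ on $g(\cI)$ is $O(\tau\rho^n)$. Integrating $|f|\le|f\circ g|+|v_g|$ therefore gives, for every $x$,
\[
N\le|f(g(x))|+\int_0^1|v_g|+O(\tau\rho^n).
\]
The identity $v_g-v_{g\circ h}=|g'|^{it}(e^{it\Phi_g}f\circ g\circ h-f\circ g)$ gives
\[
|f\circ g|\;|e^{it\Phi_g}-1|\le|v_g|+|v_{g\circ h}|+O(\tau\rho^n).
\]
Together these yield
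\[
N\,|e^{it\Phi_g}-1|\le|v_g|+|v_{g\circ h}|+2\int_0^1|v_g|+O(\tau\rho^n).
\]
Square, integrate, and sum with the weights $|g(\cI)|\ll|g\circ h(\cI)|$. By \eqref{energy} at depths $n$ and $n+p(h)$, we get $NE_n(t)\ll n\sqrt\eps+\tau\rho^n$. Now multiply \eqref{large} by $\delta$ and apply Lemma 3:
\[
\delta\ll n\sqrt\eps+\tau\rho^n\qquad(n>n_0,\ |t|\ge t_0).
\]
We may assume $t_0\ge4$. A suitable $n\ll\log(\tau/\delta)$ lets the left side absorb the last term. Hence
\[
\cR(t)\ll\delta^{-2}\log^2(\tau/\delta)\qquad(|t|\ge t_0).
\]
By Lemma 2, $\cR(t)\ll|t|^{2\mu'+2}\log^2|t|$ for large $|t|$ and every $\mu'>\mu$. Theorem 1 covers the remaining values of $t$. This proves $(i)$ for $\alpha>2\mu+2$, and Section 3.4 deduces $(ii)$.

\sub{4.3. The lower bound.}
This is the memoryless phenomenon of \cite{FRV}. Let the two affine branches have slopes of moduli $p_1,p_2$, so that $p_1+p_2=1$ and $\xi=\log p_1/\log p_2$. Constants are eigenfunctions of $\bH_s$, so $\cR(t)\ge|1-p_1^{1+it}-p_2^{1+it}|^{-1}$. For $-1<\mu'<\mu$, there are pairs $(m,q)$, with $q$ arbitrarily large, such that $|q\xi-m|\le q^{-1-\mu'}$. Put
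\[
t:=\frac{2\pi(p_1m+p_2q)}{(p_1\xi+p_2)|\log p_2|}\asymp q,\qquad
\theta:=\frac{2\pi(q\xi-m)}{p_1\xi+p_2}.
\]
Then $p_1^{it}=e^{-ip_2\theta}$ and $p_2^{it}=e^{ip_1\theta}$. The linear terms cancel in $1-p_1e^{-ip_2\theta}-p_2e^{ip_1\theta}$, which is thus $O(\theta^2)$. Hence $\cR(t)\gg t^{2\mu'+2}$ along an unbounded sequence. \qed

\end{document}
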